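# A Short Proof that Federated Learning Is Necessary for Online Sparse Linear Regression with Decentralized Data

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit the separation between federated and noncooperative algorithms for online sparse linear regression with decentralized data (OSLR-DecD). It consists of a regret upper bound for the algorithm FedAMRO and a lower bound of $\frac{9M}{100}\sqrt{dT/b'}$ for noncooperative algorithms. Here $M$ clients each read $b'$ out of $d$ attributes in each of $T$ rounds. We give short, self-contained proofs of both bounds, keeping the algorithm, its learning rates and the constant $9/100$. The upper bound follows from two scalar potentials and one moment estimate. The lower bound follows by applying $\ln x\le x-1$ to $d$ likelihood ratios. Our proof also replaces the original hard instance, on which a learner can achieve regret independent of $T$.

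## 1 Introduction

When data arrive on many devices and cannot leave them, the devices may learn separately or cooperate through a server. Consider $M$ clients that predict for $T$ rounds. In round $t$, client $j$ predicts $\hat y_t^{(j)}$ from $b$ attributes of an instance $\mathbf x_t^{(j)}\in\mathbb R^d$. It then sees the label $y_t^{(j)}$ and reads $b'-b$ further attributes. Performance is measured by

$$
\mathrm{Reg}(\mathbf w)=\sum_{j=1}^M\sum_{t=1}^T\Big[\big(\hat y_t^{(j)}-y_t^{(j)}\big)^2-\big(\mathbf w^\top\mathbf x_t^{(j)}-y_t^{(j)}\big)^2\Big],
$$

where $\mathbf w\in\mathcal W_b=\{\mathbf w\in\mathbb R^d:\|\mathbf w\|_0\le b,\ \|\mathbf w\|_2\le U\}$.

With exact gradients, cooperation does not improve the worst-case regret (Patel et al., 2023). The paper *On the Power of Federated Learning for Online Sparse Linear Regression with Decentralized Data*, cited below as [S], argues that it does when attributes are limited. Its main result has two halves: an upper bound for FedAMRO (Theorem 3 there) and a lower bound for noncooperative algorithms (Theorem 4 there). The first rests on about ten lemmas, and the second imports an information-theoretic calculation. This raises a question: *how much of that machinery does the separation need?*

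We show that four short lemmas suffice for both halves. Our proofs invoke no earlier regret bound.

### 1.1 Main Results

(1) **Upper bound for FedAMRO.** We prove Theorem 3 of [S] with the original any-time parameters. For constant data scales, $N=\binom db$ and $\rho=\frac{d-b}{b'-b}$, it reads

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\Big(M\rho^2\ln(NT)+\big(M\sqrt T+\rho\sqrt{MT}\big)\frac{\ln(NT)}{\sqrt{\ln N}}\Big).
$$

(2) **Lower bound for noncooperative algorithms.** For $b=1$, unit scales and every $T$, we prove a lower bound of $\frac{9M}{100}\min\{\sqrt{dT/b'},2T\}$. This gives Theorem 4 of [S] under the horizon condition that its proof assumes implicitly. Some such condition is necessary.

### 1.2 Technical Contributions

Three observations shorten the proofs.

The first concerns mirror descent on a time-varying truncated simplex. The single number $\ln\frac{T}{(t-1)p_{t,i}}$ is a bounded potential that absorbs the whole cost of truncation. It replaces the moving comparators and Bregman divergence estimates in Lemmas 6–8 of [S].

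The second is that the server simply runs a single-learner algorithm on averaged estimates. Cooperation therefore enters only through the variance of an average, and one norm inequality covers both losses and gradients. This removes the auxiliary decisions in Lemmas 9 and 10 of [S] and the coordinate expansions in its Lemma 11.

The third concerns the lower bound. With a constant label and binary attributes, reading a zero forces a unit loss, so the regression coefficients drop out. One application of $\ln x\le x-1$ then bounds the probability of choosing the best attribute. Neither total variation nor Pinsker's inequality is needed.

## 2 Related Work

The closest work is [S]. The algorithm, the two statements, the connection with prediction with limited advice, and the use of one planted attribute for all clients are due to it. Its federated analysis builds on Li et al. (2024). Combining exponential weights over supports with gradient descent on each support goes back to Foster et al. (2016).

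Our upper bound uses several classical ideas. Projection onto a truncated simplex is due to Herbster & Warmuth (2001). The two inequalities that we extract from this projection also drive the analysis of fixed share (Herbster & Warmuth, 1998). Cesa-Bianchi et al. (2012) analyze the two updates together. Their any-time version raises the weights to a power, which FedAMRO does not do. Share rates of order $1/t$ appear in Hazan & Seshadhri (2009). The gradient descent argument is that of Zinkevich (2003), and variance reduction by averaging is the usual mini-batch argument (Dekel et al., 2012).

Hiding one biased coin among fair ones is the method of Auer et al. (2002), adapted to limited advice by Seldin et al. (2014). Recently, Cao et al. (2026) proved an $\Omega(\sqrt{dT/(bb')})$ lower bound for one client when $T\ge5d/2$. They compute the optimal regressor on each support and then use the chain rule for relative entropy, Pinsker's inequality and Jensen's inequality. Their result also covers $b>1$, which neither [S] nor we treat in the lower bound. Our Lemma 4 is a Fano-type inequality with a reference measure. General inequalities of this kind are known (Guntuboyina, 2011; Gerchinovitz et al., 2020), and we use an elementary form with a two-line proof.

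## 3 Preliminaries and Problem Setting

**Notations.** Let $[n]=\{1,\dots,n\}$, and let $\|\cdot\|$ be the Euclidean norm. Enumerate the $b$-element subsets of $[d]$ as $S_1,\dots,S_N$, and write $\mathbf x[S]$ for the restriction of $\mathbf x$ to $S$. Let $\mathcal W$ be the ball of radius $U$ in $\mathbb R^b$, and let $\Pi_{\mathcal W}$ be the Euclidean projection onto it. Let $\Delta_{t,N}$ be the set of probability vectors in $\mathbb R^N$ whose entries are all at least $\frac1{Nt}$.

Fix $U,X,Y>0$. As in [S], examples satisfy $|y|\le Y$ and $\|\mathbf x[S_i]\|\le X$ for all $i$. The number $C$ bounds the loss of every hypothesis in $\mathcal W_b$ on every such example, that is, $C\ge(UX+Y)^2$. The sequence of examples is otherwise arbitrary.

In each round, a client selects $b$ attributes and applies a linear hypothesis to them. Selecting fewer amounts to using zero coefficients. It reads at most $b'<d$ attributes in total during the round. An algorithm is *noncooperative* if the actions of each client depend only on its own observations and on a random seed. The seed may be shared.

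## 4 The Algorithm FedAMRO

We recall the algorithm of [S]. Let $b'\ge b+2$ and $\rho=\frac{d-b}{b'-b}>1$. The server keeps a distribution $\mathbf p_t$ on $[N]$ and vectors $\mathbf w_{t,i}\in\mathcal W$. Initially $\mathbf p_1$ is uniform and $\mathbf w_{1,i}=\mathbf 0$.

### 4.1 Prediction on Clients

The following steps are performed independently for each client $j$, whose index we mostly suppress. The server draws $I_t\sim\mathbf p_t$, and the client predicts $\langle\mathbf w_{t,I_t},\mathbf x_t[S_{I_t}]\rangle$.

The client then forms a random set $A$. It keeps each element of $S_{I_t}$ independently with probability $\sigma_j\in(\frac1{2\rho},1)$. It adds $\kappa=\lfloor(b'-b)/2\rfloor$ uniform draws, with replacement, from $[d]\setminus S_{I_t}$. With $\pi_m=\mathbb P[m\in A\mid I_t]$, it sets

$$
\tilde x_{t,m}=\delta_{t,m}+(x_{t,m}-\delta_{t,m})\frac{\mathbb I_{m\in A}}{\pi_m},\qquad m\in[d]. \tag{1}
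$$

Here $\delta_t$ is any vector chosen before the sampling of round $t$, with $\|\delta_t[S_i]\|\le X$ for all $i$. A second, independent draw of $A$ gives $\hat{\mathbf x}_t$. The client uploads $\tilde{\mathbf x}_t\hat{\mathbf x}_t^\top$ and $y_t(\tilde{\mathbf x}_t+\hat{\mathbf x}_t)$.

### 4.2 Federated Updating on Server

For client $j$ and support $S_i$, write $\mathbf u=\tilde{\mathbf x}^{(j)}_t[S_i]$, $\mathbf v=\hat{\mathbf x}^{(j)}_t[S_i]$, $y=y_t^{(j)}$ and $\mathbf w=\mathbf w_{t,i}$. The upload determines

$$
\tilde c^{(j)}_{t,i}=\langle\mathbf w,\mathbf u\rangle\langle\mathbf w,\mathbf v\rangle-y\langle\mathbf w,\mathbf u+\mathbf v\rangle,\qquad
\tilde\nabla^{(j)}_{t,i}=2\langle\mathbf w,\mathbf v\rangle\mathbf u-y(\mathbf u+\mathbf v). \tag{2}
$$

Let $\bar c_{t,i}$ and $\bar\nabla_{t,i}$ be their averages over $j$. The updates are

$$
\mathbf p_{t+1}=\arg\min_{\mathbf p\in\Delta_{t,N}}\Big\{\eta_t\langle\bar{\mathbf c}_t,\mathbf p\rangle+\sum_kp_k\ln\frac{p_k}{p_{t,k}}\Big\},\qquad
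\mathbf w_{t+1,i}=\Pi_{\mathcal W}\big(\mathbf w_{t,i}-\lambda_t\bar\nabla_{t,i}\big). \tag{3}
$$

The learning rates are $\eta_t=(\xi+\alpha t/\ln N)^{-1/2}$ and $\lambda_t=U/(G\sqrt t)$, where $\mu_1=4\rho-1$, $\mu_2=2\rho-1$ and

$$
\begin{aligned}
\xi&=4\big(C-Y^2+\mu_1^2U^2X^2+2\mu_1UXY\big)^2,\\
\alpha&=\frac{(C-Y^2)^2}4+\frac{2\mu_2^2U^4X^4+\mu_2U^2X^2C+(C-Y^2)^2/8}M,\\
G^2&=\frac{CX^2}4+\frac{2\mu_2^2U^2X^4+(2\mu_2+1)X^2C/16}M.
\end{aligned}
$$

These are the parameters of Theorem 3 in [S]. Since $C-Y^2=(\sqrt C-Y)(\sqrt C+Y)\ge UX\sqrt C$, a termwise comparison gives

$$
U^2G^2\le\alpha. \tag{4}
$$

Define the convex functions

$$
F_{t,i}(\mathbf w)=\frac1M\sum_{j=1}^M\Big[\big(\langle\mathbf w,\mathbf x_t^{(j)}[S_i]\rangle-y_t^{(j)}\big)^2-\big(y_t^{(j)}\big)^2\Big].
$$

Let $\mathbb E_t$ denote expectation given everything that precedes the sampling in round $t$.

**Lemma 1.** *For all $t$ and $i$, we have $\mathbb E_t[\bar c_{t,i}]=F_{t,i}(\mathbf w_{t,i})$ and $\mathbb E_t[\bar\nabla_{t,i}]=\nabla F_{t,i}(\mathbf w_{t,i})$. Moreover, with $K=416$,*

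$$
|\bar c_{t,i}|\le3\sqrt\xi,\qquad \mathbb E_t[\bar c_{t,i}^2]\le KU^2G^2,\qquad \mathbb E_t\|\bar\nabla_{t,i}\|^2\le4KG^2.
$$

## 5 Main Results

### 5.1 Upper Bound on the Regret of FedAMRO

**Theorem 1** (Theorem 3 of [S]). *Let $b+2\le b'<d$. For every sequence of examples, every $T\ge1$ and every $\mathbf w\in\mathcal W_b$, FedAMRO satisfies*

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\Big(M\sqrt\xi\,\ln(NT)+M\sqrt{\alpha T}\,\frac{\ln(NT)}{\sqrt{\ln N}}\Big) \tag{5}
$$

*with an absolute constant. Consequently, with a constant depending only on $C/(UX)^2$,*

$$
\mathbb E[\mathrm{Reg}(\mathbf w)]=O\left(M\rho^2U^2X^2\ln(NT)+MUX\sqrt{(UX+Y)^2T+\frac{\rho^2U^2X^2}{M}T}\cdot\frac{\ln(NT)}{\sqrt{\ln N}}\right). \tag{6}
$$

Up to absolute constants, (5) implies the final estimate in Appendix F.4 of [S]. That paper passes to (6) by the same absorption of scale constants. The logarithmic factor in (6) stands outside the square root, as it does in that estimate and in the discussion following Theorem 3 of [S].

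### 5.2 Lower Bound on the Regret of Any Noncooperative Algorithm

**Theorem 2** (Theorem 4 of [S]). *Let $d\ge4$, $b=1$, $1\le b'<d$ and $a=\min\{UX,Y\}$. For every $T\ge1$, every noncooperative algorithm, randomized or not, satisfies*

$$
\sup_{(\mathbf x_t^{(j)},y_t^{(j)})_{t,j}}\mathbb E\Big[\max_{\mathbf w\in\mathcal W_1}\mathrm{Reg}(\mathbf w)\Big]\ge\frac{9Ma^2}{100}\min\Big\{\sqrt{\frac{dT}{b'}},\,2T\Big\}.
$$

*In particular, the supremum is at least $\frac{9M}{100}\sqrt{dT/b'}$ when $a\ge1$ and $T\ge d/(4b')$.*

The last two conditions are implicit in [S]. Its construction uses data in $\{0,1\}$, the coefficient $1$, and a bias $\frac14\sqrt{d/(b'T)}<\frac12$. A horizon condition cannot be dropped. For $Y=1$, always predicting zero has regret at most $MT$, which is below $\frac{9M}{100}\sqrt{dT/b'}$ when $T<0.0081\,d/b'$.

We cannot reuse the instance in equation (15) of [S]. There, every attribute except the planted one is identically zero, so one nonzero reading identifies the planted attribute. A client can scan the attributes cyclically until this happens and then use the coefficient $1$. Its expected regret is at most $4\lceil d/b'\rceil$ for every $T$.

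To compare the two theorems, take $b=1$, $b'\ge3$, $U=X=Y=1$ and $C=4$. Put $r=d/b'$ and $\Lambda=\ln(dT)/\sqrt{\ln d}$. For $T\ge r/4$, the upper bound divided by the lower bound is

$$
O\Big(\frac{r^{3/2}\ln(dT)}{\sqrt T}+\frac{\Lambda}{\sqrt r}+\Lambda\sqrt{\frac rM}\Big).
$$

For example, let $d\to\infty$ with $T=d^4$ and $b'=\lceil\ln d\rceil$. The ratio tends to zero whenever $d=o(M)$, so *no noncooperative algorithm matches FedAMRO*. For fixed $b'$, the same comparison needs $d\ln d=o(M)$, which is the condition of [S] with its suppressed logarithm restored.

## 6 Conclusion

We have proved both bounds behind the necessity of federated learning for OSLR-DecD by elementary arguments. Cooperation helps because averaging divides the variance of the estimates by $M$. Without it, each client has to locate the best attribute alone. We have not treated the data-dependent single-client bound (Theorem 2 of [S]), which the separation does not use.

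## References

[S] *On the Power of Federated Learning for Online Sparse Linear Regression with Decentralized Data.* Manuscript.

P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM J. Comput.*, 2002.

X. Cao, J. Li, L. Liang, M. Xu, X. Zhang. New lower bound and upper bounds on the regret for online sparse linear regression. arXiv:2610.11551, 2026.

N. Cesa-Bianchi, P. Gaillard, G. Lugosi, G. Stoltz. Mirror descent meets fixed share (and feels no regret). *NIPS*, 2012.

O. Dekel, R. Gilad-Bachrach, O. Shamir, L. Xiao. Optimal distributed online prediction using mini-batches. *JMLR*, 2012.

D. Foster, S. Kale, H. Karloff. Online sparse linear regression. *COLT*, 2016.

S. Gerchinovitz, P. Ménard, G. Stoltz. Fano's inequality for random variables. *Statistical Science*, 2020.

A. Guntuboyina. Lower bounds for the minimax risk using $f$-divergences, and applications. *IEEE Trans. Inf. Theory*, 2011.

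E. Hazan, C. Seshadhri. Efficient learning algorithms for changing environments. *ICML*, 2009.

M. Herbster, M. Warmuth. Tracking the best expert. *Machine Learning*, 1998.

M. Herbster, M. Warmuth. Tracking the best linear predictor. *JMLR*, 2001.

J. Li, Z. Wu, Z. Xu, I. King. On the necessity of collaboration for online model selection with decentralized data. *NeurIPS*, 2024.

K. K. Patel, L. Wang, A. Saha, N. Srebro. Federated online and bandit convex optimization. *ICML*, 2023.

Y. Seldin, P. Bartlett, K. Crammer, Y. Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. *ICML*, 2014.

M. Zinkevich. Online convex programming and generalized infinitesimal gradient ascent. *ICML*, 2003.

## A Proof of Lemma 1

*Proof.* Fix a client, and condition on the past and on $I_t$. We first check that $1/\pi_m-1\le3\rho$. For $m\in S_{I_t}$, this follows from $\sigma_j>\frac1{2\rho}$. For other $m$, put $n=d-b$. Then

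$$
1-\pi_m=(1-1/n)^\kappa\le e^{-\kappa/n}\le\frac{n}{n+\kappa}.
$$

Hence $1/\pi_m-1\le n/\kappa\le3\rho$, because $\kappa\ge(b'-b)/3$.

By (1), $\tilde x_{t,m}-x_{t,m}=(x_{t,m}-\delta_{t,m})(\mathbb I_{m\in A}/\pi_m-1)$. The last factor has mean zero, second moment $1/\pi_m-1\le3\rho$, and absolute value at most $3\rho$. Since $\|(\mathbf x_t-\delta_t)[S_i]\|\le2X$, we obtain

$$
\mathbb E[\mathbf u]=\mathbf x_t[S_i],\qquad \mathbb E\|\mathbf u\|^2\le13\rho X^2,\qquad\|\mathbf u\|\le7\rho X.
$$

The vector $\mathbf v$ is an independent copy of $\mathbf u$. So the expectations of (2) are obtained by replacing both vectors by $\mathbf x_t[S_i]$, whatever $I_t$ is. This proves unbiasedness.

Let $V$ stand for either $\tilde c^{(j)}_{t,i}$ or $\frac U2\tilde\nabla^{(j)}_{t,i}$. In both cases,

$$
\|V\|\le U^2\|\mathbf u\|\|\mathbf v\|+UY\|\mathbf u\|+UY\|\mathbf v\|.
$$

We use this inequality pointwise, at $\mathbf u=\mathbf v=\mathbf x_t[S_i]$, and in mean square:

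$$
\begin{aligned}
\|V\|&\le49\rho^2U^2X^2+14\rho UXY\le3\sqrt\xi,\\
\|\mathbb E_tV\|&\le U^2X^2+2UXY\le2UX\sqrt C,\\
\mathbb E_t\|V\|^2&\le3\big(169\rho^2U^4X^4+26\rho U^2X^2C\big).
\end{aligned}
$$

The first line uses $\mu_1\ge3\rho$ and gives $|\bar c_{t,i}|\le3\sqrt\xi$.

The clients sample independently given the past. The average $\bar V$ over clients therefore satisfies

$$
\mathbb E_t\|\bar V\|^2\le\|\mathbb E_t\bar V\|^2+\frac1{M^2}\sum_j\mathbb E_t\|V^{(j)}\|^2
\le4U^2X^2C+\frac{507\rho^2U^4X^4+78\rho U^2X^2C}M.
$$

Since $\mu_2\ge\rho$ and $2\mu_2+1\ge3\rho$, this is at most $416\,U^2G^2$. $\square$

## B Proof of Theorem 1

### B.1 Technical Lemmas

**Lemma 2.** *If $\Phi_s,\dots,\Phi_{T+1}\in[0,D]$ and $\gamma_s\ge\dots\ge\gamma_T>0$, then $\sum_{t=s}^T(\Phi_t-\Phi_{t+1})/\gamma_t\le D/\gamma_T$.*

*Proof.* The sum is at most $\Phi_s/\gamma_s+\sum_{t=s+1}^T\Phi_t(1/\gamma_t-1/\gamma_{t-1})$. All coefficients are nonnegative, so we may replace each $\Phi_t$ by $D$. $\square$

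**Lemma 3.** *On every run of FedAMRO, for all $i\in[N]$ and $\mathbf w^*\in\mathcal W$,*

$$
\sum_{t=1}^T\big(\langle\mathbf p_t,\bar{\mathbf c}_t\rangle-\bar c_{t,i}\big)\le\frac{\ln(NT)}{\eta_T}+2\sum_{t=1}^T\eta_t\sum_kp_{t,k}\bar c_{t,k}^2, \tag{7}
$$

$$
\sum_{t=1}^T\langle\bar\nabla_{t,i},\mathbf w_{t,i}-\mathbf w^*\rangle\le\frac{2U^2}{\lambda_T}+\frac12\sum_{t=1}^T\lambda_t\|\bar\nabla_{t,i}\|^2. \tag{8}
$$

*Proof.* All $\mathbf w_{1,k}$ vanish, so $\bar{\mathbf c}_1=\mathbf 0$ and round $1$ contributes nothing to (7). For $t\ge2$, put

$$
Z=\sum_kp_{t,k}e^{-\eta_t\bar c_{t,k}},\qquad q_k=\frac{p_{t,k}e^{-\eta_t\bar c_{t,k}}}Z.
$$

By (3), $\mathbf p_{t+1}$ minimizes $\sum_kp_k\ln(p_k/q_k)$ over $\Delta_{t,N}$. The KKT conditions give a number $\theta>0$ with $p_{t+1,k}\ge\theta q_k$, where equality holds unless $p_{t+1,k}=\frac1{Nt}$. Summing $p_{t+1,k}\le\theta q_k+\frac1{Nt}$ over $k$ yields $\theta\ge1-\frac1t$. Thus

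$$
t\,p_{t+1,i}\ge(t-1)\,q_i.
$$

Let $\Phi_t=\ln\frac T{(t-1)p_{t,i}}$ for $2\le t\le T+1$. Since $\mathbf p_t\in\Delta_{t-1,N}$, we have $\Phi_t\in[0,\ln(NT)]$. Moreover,

$$
\Phi_t-\Phi_{t+1}\ge\ln\frac{q_i}{p_{t,i}}=-\eta_t\bar c_{t,i}-\ln Z
\ge\eta_t\big(\langle\mathbf p_t,\bar{\mathbf c}_t\rangle-\bar c_{t,i}\big)-2\eta_t^2\sum_kp_{t,k}\bar c_{t,k}^2.
$$

The last step uses $\ln Z\le Z-1$ and $e^{-z}\le1-z+2z^2$ for $|z|\le3$. The latter follows from the Taylor series and $(e^3-4)/9<2$. It applies because $\eta_t|\bar c_{t,k}|\le3$ by Lemma 1. Dividing by $\eta_t$ and using Lemma 2 proves (7).

For (8), take instead $\Phi_t=\frac12\|\mathbf w_{t,i}-\mathbf w^*\|^2\in[0,2U^2]$. Projection does not increase the distance to $\mathbf w^*$, so

$$
\Phi_t-\Phi_{t+1}\ge\lambda_t\langle\bar\nabla_{t,i},\mathbf w_{t,i}-\mathbf w^*\rangle-\tfrac12\lambda_t^2\|\bar\nabla_{t,i}\|^2.
$$

Divide by $\lambda_t$ and use Lemma 2 again. $\square$

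### B.2 Bounding the Regret

*Proof of Theorem 1.* Choose $S_i$ containing the support of $\mathbf w$, and let $\mathbf w^*=\mathbf w[S_i]$. Every client's support is drawn from $\mathbf p_t$. Convexity of $F_{t,i}$ and unbiasedness therefore give

$$
\begin{aligned}
\frac{\mathbb E[\mathrm{Reg}(\mathbf w)]}M&=\mathbb E\sum_{t=1}^T\Big[\sum_kp_{t,k}F_{t,k}(\mathbf w_{t,k})-F_{t,i}(\mathbf w^*)\Big]\\
&\le\mathbb E\sum_{t=1}^T\Big[\langle\mathbf p_t,\bar{\mathbf c}_t\rangle-\bar c_{t,i}+\langle\bar\nabla_{t,i},\mathbf w_{t,i}-\mathbf w^*\rangle\Big]\\
&\le\frac{\ln(NT)}{\eta_T}+2KU^2G^2\sum_{t=1}^T\eta_t+\frac{2U^2}{\lambda_T}+2KG^2\sum_{t=1}^T\lambda_t,
\end{aligned}
$$

where the last line uses Lemmas 3 and 1.

We have $\sum_t\eta_t\le2\sqrt{T\ln N/\alpha}$ and $\sum_t\lambda_t\le2U\sqrt T/G$. By (4), the bound is at most

$$
\ln(NT)\Big(\sqrt\xi+\sqrt{\frac{\alpha T}{\ln N}}\Big)+4K\sqrt{\alpha T\ln N}+(4K+2)\sqrt{\alpha T}.
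$$

Since $N\ge d\ge4$, this proves (5). If $C=O(U^2X^2)$, then $Y=O(UX)$, $\sqrt\xi=O(\rho^2U^2X^2)$ and $\alpha=O(U^4X^4(1+\rho^2/M))$. This gives (6). $\square$

## C Proof of Theorem 2

### C.1 A Lemma on Likelihood Ratios

**Lemma 4.** *Let $L_1,\dots,L_d$ be positive random variables with mean $1$ and integrable logarithms. For any random index $I\in[d]$,*

$$
\mathbb E[L_I]\le2\ln2-2\sum_{h=1}^d\mathbb E[\ln L_h].
$$

*Proof.* Apply $x\ge1+\ln x$ to $L_I/2$ and to each $L_h$ with $h\ne I$, and add:

$$
\sum_hL_h-\frac{L_I}2\ge d-\ln2+\sum_h\ln L_h.
$$

Take expectations and use $\sum_h\mathbb E[L_h]=d$. $\square$

### C.2 Lower Bound for Noncooperative Algorithms

*Proof of Theorem 2.* Let $\varepsilon=\frac13\min\{\sqrt{d/(b'T)},2\}$. The examples are

$$
y_t^{(j)}=a,\qquad\mathbf x_t^{(j)}=\frac aU\,\mathbf z_t^{(j)},\qquad\mathbf z_t^{(j)}\in\{0,1\}^d.
$$

They satisfy the bounds of Section 3. Under $\mathbb P_0$, all bits are independent and fair. Under $\mathbb P_h$, for $h\in[d]$, the only change is that each bit in coordinate $h$ equals $1$ with probability $\frac{1+\varepsilon}2$. These measures also include the algorithm's seed, which is independent of the data.

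**Regret in one round.** Fix a client and a round $t$, and let $I_t$ be the attribute used for prediction. If $z_{t,I_t}=0$, every linear hypothesis predicts $0$. The client's loss is therefore at least $a^2(1-z_{t,I_t})$. The comparator $U\mathbf e_h\in\mathcal W_1$ loses exactly $a^2(1-z_{t,h})$. Since $I_t$ is independent of $\mathbf z_t$, the expected difference under $\mathbb P_h$ is at least

$$
a^2\,\mathbb E_h[z_{t,h}-z_{t,I_t}]=\frac{a^2\varepsilon}2\big(1-\mathbb P_h[I_t=h]\big). \tag{9}
$$

**Probability of choosing $h$.** The client's history consists of the seed and the bits that it read before round $t$. Because the algorithm is noncooperative, this history determines $I_t$. Likewise, the position of each reading is determined by the seed and the earlier readings. The likelihood ratio of the history under $\mathbb P_h$ against $\mathbb P_0$ is thus

$$
L_h=\prod_{\tau<t:\ z_{\tau,h}\text{ was read}}\big(1+\varepsilon(2z_{\tau,h}-1)\big).
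$$

In particular, $\mathbb E_0[L_h]=1$ and $\sum_h\mathbb P_h[I_t=h]=\mathbb E_0[L_{I_t}]$.

The sum $\sum_h\ln L_h$ has one term for each bit read, hence at most $b'(t-1)$ terms. Under $\mathbb P_0$, each newly read bit is fair given the preceding history. Its term has conditional mean

$$
\tfrac12\ln(1-\varepsilon^2)\ge-\frac{\varepsilon^2}{2(1-\varepsilon^2)}\ge-\frac9{10}\varepsilon^2\ge-\frac d{10\,b'T},
$$

where we used $\varepsilon\le\frac23$ and $\varepsilon^2\le\frac d{9b'T}$. Hence $\sum_h\mathbb E_0[\ln L_h]\ge-\frac{d(t-1)}{10T}$. Lemma 4 and $d\ge4$ now give

$$
\frac1d\sum_{h=1}^d\mathbb P_h[I_t=h]\le\frac{2\ln2}d+\frac{t-1}{5T}\le0.35+\frac{t-1}{5T}. \tag{10}
$$

**Summing up.** The right side of (10) sums over $t\in[T]$ to at most $0.45\,T$. Sum (9) over rounds and clients, and average over $h$:

$$
\frac1d\sum_{h=1}^d\mathbb E_h[\mathrm{Reg}(U\mathbf e_h)]\ge\frac{Ma^2\varepsilon}2\cdot0.55\,T=\frac{0.55}6\,Ma^2\min\Big\{\sqrt{\frac{dT}{b'}},\,2T\Big\}.
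$$

The left side is an average over fixed sequences of examples and comparators in $\mathcal W_1$. It is therefore at most the supremum in the theorem. Since $0.55/6>9/100$, the proof is complete. $\square$
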